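# A short proof of the local path-following property of inexact interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inexact primal-dual interior method with the fraction to the boundary rule, near a solution of a mixed complementarity problem at which the Jacobian is nonsingular and locally Lipschitz continuous. Armand, Benoist and Dussault proved that the unit step is eventually accepted and that the iterates become tangent to the central path. Their theorem requires a subquadratic decrease of the barrier parameter, with forcing terms and boundary parameters matched to this decrease. We give a short, self-contained proof, under slightly weaker conditions on the parameters. It follows the residual of the nonlinear system and uses one inequality for truncated steps and one elementary lemma on sequences.

**Key words.** interior point methods, inexact Newton method, central path, fraction to the boundary rule, complementarity problems

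## 1 Introduction

Let $\Phi:\mathbb R^{n+m+n}\to\mathbb R^{n+m}$, with $n\ge1$. Write $w=(x,y,z)$ and $v=(x,z)$, where $x,z\in\mathbb R^n$. The mixed complementarity problem associated with $\Phi$ is

$$F(w):=\begin{pmatrix}\Phi(x,y,z)\\ XZe\end{pmatrix}=0,\qquad v\ge0, \tag{1.1}$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. The optimality conditions of a nonlinear program are the main example. With $\tilde e=(0,e^\top)^\top$, the solutions $w(\mu)$ of $F(w)=\mu\tilde e$ near a nondegenerate solution $w^*$ of (1.1) form the *central path*.

The algorithm starts from a point $w_0$ with $v_0>0$. It uses positive barrier parameters $\mu_k\to0$, boundary parameters $\tau_k\in(0,1)$, and forcing terms $\eta_k\in[0,1)$ and $\zeta_k\ge0$, with $\zeta_k\to0$. Iteration $k$ computes a direction $d_k$ such that

$$F'(w_k)d_k=\mu_{k+1}\tilde e-F(w_k)+r_k. \tag{1.2}$$

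The error $r_k$, whose last $n$ components are denoted by $r_k^c$, must satisfy

$$\|r_k\|\le\eta_k\|F(w_k)-\mu_{k+1}\tilde e\|+\zeta_k
\quad\text{and}\quad \|r_k^c\|_\infty<\mu_{k+1}. \tag{1.3}$$

The next iterate is $w_{k+1}=w_k+\alpha_kd_k$, where $\alpha_k$ is the largest number in $(0,1]$ for which

$$v_{k+1}\ge(1-\tau_k)v_k. \tag{1.4}$$

This is the *fraction to the boundary rule*. It keeps $v_k$ positive. We call the step *truncated* when $\alpha_k<1$.

Armand, Benoist and Dussault [2, Theorem 5.5] proved the following result, which extends the case $r_k=0$ treated by Armand and Benoist [1]. If the method is started near a nondegenerate solution and its parameters satisfy the conditions recalled in Sections 3 and 5, then $w_k\to w^*$, only finitely many steps are truncated, and

$$w_k=w(\mu_k)+o(\mu_k). \tag{1.5}$$

The difficulty is that nothing in the algorithm forces the iterates to be near the path. In the analyses of Gould, Orban, Sartenaer and Toint [6] and of Heeman and Forsgren [7], by contrast, inner iterations keep the residual under control in terms of $\mu_k$. See [3] for a globalized method that relaxes this requirement.

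The only proof of the inexact theorem known to us is that of [2]. (Numbering and comparisons refer to its version of May 21, 2010.) It obtains convergence by means of a family of norms depending on $\mu$. It then shows that $\|w_k-w(\mu_k)\|=O(\mu_k)$ through three nested lemmas on sequences, which involve an infinite product, a subsequence argument and two rescalings. For the acceptance of the unit step it refers to a further argument in [1, Section 8].

Our proof follows $F(w_k)$, and it needs the central path only in its last line. It rests on two observations.

- A single inequality describes a truncated step (Lemma 3.1). It bounds the step length from below, controls the next residual, and finally rules out truncation.
- A bound $\|F(w_k)\|=O(\mu_k^s)$ with a small exponent $s>0$ is easy to obtain, and the exponent can be multiplied repeatedly by a fixed factor until it reaches one (Lemma 4.1).

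Apart from Taylor's formula and the inverse function theorem, no outside result is used. The argument also dispenses with the upper bound on $\mu_{k+1}/\mu_k$ assumed in [2], and it replaces the threshold $1/2$ in the condition on $\tau_k$ by $1$.

Several ingredients come from earlier work. Measuring progress by the residual is standard for inexact Newton methods [4, 5]. Step length estimates drawn from the linearized complementarity equations appear in Yamashita and Yabe [8], in [1, Lemma 4] and in [2, Lemma 3.4]. Our Lemma 3.1 is of this kind, but it retains the barrier term that the estimate of [2] discards. The gap between two orders of convergence, which drives our Lemma 4.1, is also exploited in [2, Lemma 4.1].

Section 2 gives the assumptions, and Section 3 proves local convergence. Section 4 contains the lemma on sequences. The path-following theorem is proved in Section 5, and Section 6 shows that the threshold $1$ cannot be improved.

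## 2 Notation, assumptions and basic results

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $B(w,\delta)$ for an open Euclidean ball. Thus $\|\tilde e\|=\sqrt n$ and $\|\tilde e\|_\infty=1$. Inequalities between vectors hold componentwise. We set

$$F_k:=F(w_k)\quad\text{and}\quad f_k:=\|F_k\|_\infty .$$

Note that $f_k>0$, because $v_k>0$.

A solution $w^*=(x^*,y^*,z^*)$ of (1.1) is fixed, and the assumptions of [2] on $F$ are in force throughout.

**Assumption 2.1** *On a neighborhood of $w^*$, the function $F$ is differentiable and $F'$ is Lipschitz continuous with constant $L>0$.*

**Assumption 2.2** *The matrix $F'(w^*)$ is nonsingular.*

**Lemma 2.3** *There are a constant $K>0$ and a ball $B=B(w^*,\delta)$ such that, for all $w,w'\in B$,*

$$\|F(w')-F(w)-F'(w)(w'-w)\|\le L\|w'-w\|^2, \tag{2.1}$$

$$\|F'(w)^{-1}\|\le K,\qquad \|w'-w\|\le K\|F(w')-F(w)\|, \tag{2.2}$$

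$$\max\{x_i,z_i\}\ge 1/K\qquad(i=1,\dots,n). \tag{2.3}$$

**Proof.** Let $J=F'(w^*)$. The only entries that can be nonzero in the row of $J$ associated with $x_iz_i$ are $z_i^*$ and $x_i^*$. Hence $\max\{x_i^*,z_i^*\}>0$. Choose $K\ge2\|J^{-1}\|$ such that all these maxima are at least $2/K$. Then choose $\delta$ such that Assumption 2.1 holds on $B$ and $\max\{\delta,L\delta\}\le1/K$.

This gives (2.3), and Taylor's formula gives (2.1). Every matrix $A$ with $\|A-J\|\le1/K$ satisfies $\|Au\|\ge\|u\|/K$ for all $u$. Taking $A=F'(w)$ and $A=\int_0^1F'(w+t(w'-w))\,dt$ proves (2.2). □

By the inverse function theorem, the equation $F(w)=\mu\tilde e$ has a solution $w(\mu)\in B$ for all small $\mu$. It is unique in $B$ by (2.2).

## 3 Convergence

If $w_k$ and $w_{k+1}$ belong to $B$, then (1.2) and (2.1) give

$$\|F_{k+1}-(1-\alpha_k)F_k-\alpha_k(\mu_{k+1}\tilde e+r_k)\|\le L\|d_k\|^2. \tag{3.1}$$

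To use this estimate we need information on $\alpha_k$. Define

$$\nu_k:=\mu_{k+1}-\|r_k^c\|_\infty,$$

which is positive by (1.3).

**Lemma 3.1** *Suppose that $w_k\in B$, $v_k>0$ and $K\|d_k\|<\tau_k$. If $\alpha_k<1$, then*

$$\alpha_k\Big(1-\frac{\nu_k}{f_k}\Big)\ge\tau_k-K\|d_k\|. \tag{3.2}$$

**Proof.** Write $w_k=(x,y,z)$ and $d_k=(d^x,d^y,d^z)$. Since $\alpha_k<1$, some component of (1.4) is an equality. The argument is symmetric in $x$ and $z$, so we may assume that $\alpha_kd^x_i=-\tau_kx_i$ for some $i$. Then $x_i\le\|d_k\|/\tau_k<1/K$, and (2.3) forces $z_i\ge1/K$.

The $i$-th complementarity row of (1.2) is

$$z_id_i^x+x_id_i^z=\mu_{k+1}+[r_k^c]_i-x_iz_i .$$

Multiplying it by $-\alpha_k/(x_iz_i)$ yields

$$\tau_k-\alpha_k\frac{d_i^z}{z_i}=\alpha_k\Big(1-\frac{\mu_{k+1}+[r_k^c]_i}{x_iz_i}\Big).$$

The left side is at least $\tau_k-K\|d_k\|$. The right side is at most $\alpha_k(1-\nu_k/f_k)$, because $\mu_{k+1}+[r_k^c]_i\ge\nu_k>0$ and $0<x_iz_i\le f_k$. □

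The next theorem has the hypotheses of [2, Theorem 3.6].

**Theorem 3.2** *Let Assumptions 2.1–2.2 hold and let $\bar\eta,\bar\tau\in(0,1)$. There are positive numbers $\delta^*,\mu^*,\zeta^*$, depending only on $F$, $w^*$, $\bar\eta$ and $\bar\tau$, with the following property. Suppose that $w_0\in B(w^*,\delta^*)$, $v_0>0$, $\mu_k\to0$, $\zeta_k\to0$ and, for all $k$,*

$$0\le\eta_k\le\bar\eta,\qquad \bar\tau<\tau_k<1,\qquad 0<\mu_k<\mu^*,\qquad 0\le\zeta_k\le\zeta^*.$$

*Then algorithm (1.2)–(1.4) is well defined, $v_k>0$ for all $k$, and $w_k\to w^*$.*

**Proof.** Put $c=\bar\tau(1-\bar\eta)/4$ and $s_k=2\sqrt n\,\mu_{k+1}+\zeta_k$. By (1.3),

$$\|\mu_{k+1}\tilde e+r_k\|\le\bar\eta\|F_k\|+s_k. \tag{3.3}$$

Fix $\varepsilon>0$ such that

$$4K\varepsilon<\delta,\qquad 6K^2\varepsilon\le\bar\tau,\qquad 6LK^2\varepsilon\le c.$$

Choose $\delta^*\le\delta$ such that $\|F\|\le\varepsilon$ on $B(w^*,\delta^*)$. Choose $\mu^*$ and $\zeta^*$ such that $2\sqrt n\,\mu^*+\zeta^*\le c\varepsilon/2$.

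We prove by induction that $w_k\in B$, $v_k>0$ and $\|F_k\|\le\varepsilon$. This is true for $k=0$. If it is true for $k$, then $F'(w_k)$ is nonsingular, and (2.2), (1.2) and (3.3) give

$$\|w_k-w^*\|\le K\varepsilon,\qquad \|d_k\|\le K(2\|F_k\|+s_k)\le3K\varepsilon .$$

Hence $w_{k+1}\in B$, and $v_{k+1}>0$ by (1.4). Since $K\|d_k\|\le\bar\tau/2$, Lemma 3.1 shows that $\alpha_k\ge\bar\tau/2$. Moreover,

$$L\|d_k\|^2\le3LK^2\varepsilon\,(2\|F_k\|+s_k)\le c\|F_k\|+s_k .$$

It now follows from (3.1) and (3.3) that

$$\|F_{k+1}\|\le\big(1-\alpha_k(1-\bar\eta)\big)\|F_k\|+s_k+L\|d_k\|^2\le(1-c)\|F_k\|+2s_k. \tag{3.4}$$

The last expression is at most $\varepsilon$, which completes the induction.

As $s_k\to0$, taking upper limits in (3.4) gives $F_k\to0$. Then $w_k\to w^*$ by (2.2). □

## 4 A technical lemma

The following lemma takes the place of Lemmas 4.1–4.3 of [2].

**Lemma 4.1** *Let $0<p<q$ and $\kappa\in(0,1)$. Let $\{a_k\}_{k\ge k_0}$ and $\{b_k\}_{k\ge k_0}$ be sequences in $(0,1)$, and put $\rho_k=\min\{1,b_{k+1}/b_k\}$. If, for all $k\ge k_0$,*

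$$b_{k+1}\ge b_k^p\quad\text{and}\quad a_{k+1}\le\max\{b_{k+1},\ \kappa\rho_ka_k,\ a_k^q\},$$

*then $a_k\le b_k$ for all large $k$.*

**Proof.** Let $0<s\le t\le\min\{1,sq/p\}$. If $a_k\le b_k^s$, then

$$b_{k+1}\le b_{k+1}^t,\qquad \rho_k\le(b_{k+1}/b_k)^t,\qquad a_k^q\le b_k^{sq}\le b_k^{tp}\le b_{k+1}^t .$$

Therefore

$$a_k\le b_k^s\quad\Longrightarrow\quad \frac{a_{k+1}}{b_{k+1}^t}\le\max\Big\{1,\ \kappa\frac{a_k}{b_k^t}\Big\}. \tag{4.1}$$

Since $a_{k_0}<1$, there is $s\in(0,1]$ with $a_{k_0}\le b_{k_0}^s$. By (4.1) with $t=s$ and induction, $a_k\le b_k^s$ for all $k\ge k_0$.

Now let $s\in(0,1]$ be any exponent such that $a_k\le b_k^s$ for all large $k$, and take $t=\min\{1,sq/p\}$. By (4.1), the ratio $u_k=a_k/b_k^t$ satisfies $u_{k+j}\le\max\{1,\kappa^ju_k\}$ for large $k$ and all $j\ge0$. Hence $a_k\le b_k^t$ for all large $k$. As $q/p>1$, finitely many repetitions of this step lead to the exponent $1$. □

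## 5 Asymptotic behavior

From now on,

$$\rho_k:=\min\{1,\ \mu_{k+1}/\mu_k\}.$$

**Assumption 5.1** *There are constants $\beta>0$, $0<\sigma<\xi\le1$ and $\tau\in(0,1)$ such that*

$$\mu_{k+1}\ge\beta\mu_k^{1+\sigma}\quad\text{and}\quad 1-\tau_k\le\tau\rho_k\quad\text{for all }k, \tag{5.1}$$

$$\zeta_k=o(\mu_{k+1})\quad\text{and}\quad \eta_k=o(\rho_k)+O(\|F_k-\mu_{k+1}\tilde e\|^\xi). \tag{5.2}$$

This assumption is implied by Assumption 5.1 of [2]. The latter requires $\zeta_k=o(\mu_{k+1})$ and

$$\beta\mu_k^{1+\sigma}\le\mu_{k+1}\le\gamma\mu_k,\qquad 1-\tau_k\le\tau'\frac{\mu_{k+1}}{\mu_k},$$

with $\beta,\gamma>0$, $\sigma\in(0,1)$ and $\tau'<\min\{1/\gamma,1/2\}$. It also requires that either $\eta_k=o(\mu_{k+1}/\mu_k)$, or $\eta_k=O(\|F_k-\mu_{k+1}\tilde e\|^\xi)$ with $\xi\in(\sigma,1]$. Under these conditions $\mu_{k+1}/\mu_k\le\max\{1,\gamma\}\rho_k$. So (5.1) holds with $\tau=\tau'\max\{1,\gamma\}<1$, and (5.2) holds in both cases, with $\xi=1$ in the first.

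We collect all error terms in

$$E_k:=2\|r_k\|+Kf_k\|d_k\|+L\|d_k\|^2 .$$

**Lemma 5.2** *Let Assumption 5.1 hold and suppose that $w_k\to w^*$. Then*

$$E_k=o(\mu_{k+1}+\rho_kf_k)+O(f_k^{1+\xi}) \tag{5.3}$$

*and, for all large $k$,*

$$\|F_{k+1}-\mu_{k+1}\tilde e\|\le E_k\qquad\text{if }\alpha_k=1, \tag{5.4}$$

$$\max\{f_{k+1},\mu_{k+1}\}\le\tau\rho_kf_k+E_k\qquad\text{if }\alpha_k<1. \tag{5.5}$$

**Proof.** Put $h_k=f_k+\mu_{k+1}$. Then $h_k\to0$ and $\|F_k-\mu_{k+1}\tilde e\|=O(h_k)$. By (1.3) and (5.2),

$$\|r_k\|=o(\rho_kh_k)+O(h_k^{1+\xi})+o(\mu_{k+1}).$$

Hence $\|d_k\|=O(h_k)$ by (1.2) and (2.2), and the last two terms of $E_k$ are $O(h_k^2)=O(h_k^{1+\xi})$. Since $\rho_k\le1$ and $h_k^{1+\xi}=O(f_k^{1+\xi})+o(\mu_{k+1})$, we obtain (5.3).

For large $k$ we have $w_k,w_{k+1}\in B$ and $K\|d_k\|<1-\tau\le\tau_k$. If $\alpha_k=1$, then (5.4) follows from (3.1).

Suppose that $\alpha_k<1$. The right side of (3.2) is positive, so $\nu_k<f_k$. Multiplying (3.2) by $f_k$ and using (5.1), we get

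$$\nu_k\le(1-\alpha_k)f_k+\alpha_k\nu_k\le\tau\rho_kf_k+Kf_k\|d_k\|. \tag{5.6}$$

By definition, $\mu_{k+1}\le\nu_k+\|r_k\|$. With this inequality and $\|\tilde e\|_\infty=1$, estimate (3.1) gives

$$f_{k+1}\le(1-\alpha_k)f_k+\alpha_k\nu_k+2\|r_k\|+L\|d_k\|^2 .$$

Inserting (5.6) in these bounds on $\mu_{k+1}$ and $f_{k+1}$ proves (5.5). □

**Theorem 5.3** *Let Assumptions 2.1, 2.2 and 5.1 hold, and let $\{w_k\}$ be generated by (1.2)–(1.4). Suppose that $w_k\to w^*$, as is guaranteed under the hypotheses of Theorem 3.2. Then $\alpha_k=1$ for all large $k$, and*

$$w_k=w(\mu_k)+o(\mu_k).$$

**Proof.** Choose $p$ and $q$ with $1+\sigma<p<q<1+\xi$, and set

$$\kappa=\sqrt\tau,\qquad b_k=\mu_k/\kappa,\qquad M_k=\max\{b_{k+1},\ \kappa\rho_kf_k,\ f_k^q\}.$$

Then $\rho_k=\min\{1,b_{k+1}/b_k\}$. For large $k$, the numbers $f_k$ and $b_k$ lie in $(0,1)$, and $b_{k+1}\ge b_k^p$ by (5.1). Since $q<1+\xi$, estimate (5.3) gives $E_k=o(M_k)$.

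Both $\mu_{k+1}$ and $\tau\rho_kf_k$ are at most $\kappa M_k$. Whether or not the step is truncated, (5.4) and (5.5) therefore give

$$f_{k+1}\le\kappa M_k+E_k\le M_k$$

for large $k$. Lemma 4.1, applied with $a_k=f_k$, shows that $f_k\le b_k$ for all large $k$.

For such $k$ we have $\rho_kf_k\le b_{k+1}$ and $f_k^q\le b_k^p\le b_{k+1}$. Thus $M_k=b_{k+1}$, and

$$E_k=o(\mu_{k+1}),\qquad \tau\rho_kf_k\le\kappa\mu_{k+1}.$$

By (5.5), a truncated step would require $\mu_{k+1}\le(\kappa+o(1))\mu_{k+1}$, which is impossible for large $k$. Hence $\alpha_k=1$ for all large $k$. Finally, (2.2) and (5.4) give

$$\|w_{k+1}-w(\mu_{k+1})\|\le K\|F_{k+1}-\mu_{k+1}\tilde e\|\le KE_k=o(\mu_{k+1}).\qquad\square$$

In view of the comparison following Assumption 5.1, Theorems 3.2 and 5.3 together contain [2, Theorem 5.5], for both types of forcing sequence.

## 6 Illustration

The condition $\tau<1$ cannot be relaxed to $\tau\le1$, even for exact Newton steps. Take $n=1$, $m=0$ and $F(x,z)=(z-1,xz)$. Assumptions 2.1–2.2 hold at $w^*=(0,1)$, and $w(\mu)=(\mu,1)$. For $\theta\in(0,1)$ and any $\mu_0>0$, let

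$$\mu_k=\theta^k\mu_0,\qquad \tau_k=1-\theta,\qquad \eta_k=\zeta_k=0,\qquad w_0=(2\mu_0,1).$$

All conditions of Assumption 5.1 are met, except that $\tau=1$.

If $w_k=(2\mu_k,1)$, then $w_k+d_k=(\mu_{k+1},1)$, whereas (1.4) requires $x_{k+1}\ge\theta x_k=2\mu_{k+1}$. The step is therefore truncated, and $w_{k+1}=(2\mu_{k+1},1)$. So $w_k\to w^*$, but no unit step is ever taken and $\|w_k-w(\mu_k)\|=\mu_k$ for all $k$.
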